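# Partial Error Feedback Can Beat Both of Its Endpoints by the Square Root of the Compression Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In step-ahead partial error feedback (SA-PEF), each client previews a share $\alpha$ of its compression residual and then discards that share. Experiments favor values of $\alpha$ strictly between 0 and 1, but the existing analysis predicts a gain in constants only. We ask whether an interior $\alpha$ can improve the order of the round complexity. We answer this for compressors that are unbiased up to a scale factor $\delta$, such as Rand-$k$ and randomly rotated Top-$k$. For smooth nonconvex objectives with stochastic gradients, heterogeneous clients and full participation, we prove matching upper and lower bounds for every $\alpha$. The best $\alpha$ can beat both endpoints, each with its best constant stepsizes, by a factor of order $\sqrt\delta$, and never by more. A polynomial gap remains at every participation rate, even if the endpoints may use any linear time-invariant server optimizer.

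## 1 Introduction

In federated learning, $K$ clients jointly minimize
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,$$
and client $k$ sees only stochastic gradients of $f_k$. To save uplink bandwidth, clients compress their updates. Each client must then decide what to do with the part it did not send. Error feedback (EF) keeps all of it for later rounds (Seide et al., 2014; Stich & Karimireddy, 2020). QSGD and FedPAQ keep none of it (Alistarh et al., 2017; Reisizadeh et al., 2020).

Redie, Arablouei and Werner (2026) introduced SA-PEF, which keeps a fraction $1-\alpha$. Their experiments do best at intermediate $\alpha$. Their theory attributes this to smaller constants in a residual recursion and leaves the leading rate unchanged. This raises a question:

> *Can an interior $\alpha$ have a better order of round complexity than both $\alpha=0$ and $\alpha=1$? If so, when, and by how much?*

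**Our approach.** We study contractive compressors with $\mathbb E\,\mathcal C(u)=u/\delta$. For these, discarding part of the residual causes no bias. It shortens the time that a gradient waits in memory, and it adds variance. Let $M\approx1/(\alpha+1/\delta)$ be the memory length, and let $N$ be the variance of one round's averaged gradient divided by the target squared gradient norm. Under full participation the two effects cost
$$M+\delta N/M$$
rounds per step of exact gradient descent. At $N=1$, both endpoints pay $\delta$, while $\alpha\approx\delta^{-1/2}$ pays $\sqrt\delta$.

**Contributions.**

- *Upper bound.* We analyze unmodified SA-PEF for all $\alpha$ and $\delta$, with local steps, heterogeneity and client sampling (Theorem 4.1).
- *Matching lower bound.* Under full participation the bound is tight for each $\alpha$ (Theorem 4.2). This determines the gain from partial feedback up to universal constants (Corollary 4.3).
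- *Server optimizers.* Server momentum, extrapolation and other linear time-invariant rules cannot replace an interior $\alpha$, at any participation rate (Theorem 4.4).

## 2 Related work

**Error feedback and decayed residuals.** Wu et al. (2018) combined a decayed residual with unbiased quantization and analyzed quadratics. Moayedikia (2026a,b) studies the damage caused by decay, including a shift of the averaged iterate under Top-$k$. Murata and Suzuki (2019) showed that independent random sparsification lets the error of EF average out across workers. Li and Li (2023) analyzed EF with local steps and client sampling. Berg Thomsen et al. (2026) give tight analyses of EF and EF21 for worst-case contractive compressors.

**Optimal rates with unbiased compression.** For identical clients and full participation, Shadowheart SGD and its special case Batch QSGD have overhead $1+N+\delta/K+\sqrt{\delta N}$ (Tyurin et al., 2024; Tyurin, 2025). This is optimal among methods whose clients query only points chosen by the server. These methods freeze the model, accumulate a batch and compress it repeatedly. They are the closest earlier work, and the expression $\sqrt{\delta N}$ is due to them. SCAFCOM (Huang et al., 2024) and M4 (Begunov & Tyurin, 2026) handle arbitrary heterogeneity, with a larger dependence on $\delta$ in the regime we highlight.

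**Proof techniques.** Our virtual iterate adapts the usual one for EF (Stich & Karimireddy, 2020). Mitliagkas et al. (2016) observed that geometric delays act like momentum. Prescribing a trajectory and then interpolating an objective follows Drori and Shamir (2020) and Goujaud et al. (2023). We use the extension formula of Azagra et al. (2018).

We know of no earlier proof that decaying the residual improves the order of round complexity over both full feedback and no feedback.

## 3 The algorithm

**Algorithm overview.** Fix $\alpha\in[0,1]$, a local stepsize $\eta_0>0$ and a server stepsize $\eta>0$. Residuals start at $e_0^k=0$. In round $r$ the server samples $m=pK$ clients uniformly without replacement. Each sampled client performs steps 1–3, and the other clients keep their residuals.

1. *Preview.* Set $y_0=w_r-\alpha e_r^k$.
2. *Local SGD.* Take $T$ steps of size $\eta_0$ from $y_0$ to $y_T$, and set $g_r^k=y_0-y_T$.
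3. *Partial feedback.* Form $u_r^k=(1-\alpha)e_r^k+g_r^k$, send $\mathcal C(u_r^k)$, and store $e_{r+1}^k=u_r^k-\mathcal C(u_r^k)$.
4. *Aggregation.* The server averages the $m$ messages into $\mathsf c_r$ and sets $w_{r+1}=w_r-\eta\,\mathsf c_r$.

**Relation to EF and SAEF.** The case $\alpha=0$ is federated EF. At $\alpha=1$ the residual is previewed but never sent. This endpoint differs from the original step-ahead method of Xu et al. (2021), which retains the residual and is not covered here.

**Memory length.** Define
$$\lambda=1-\alpha,\qquad b=\lambda\Bigl(1-\frac1\delta\Bigr),\qquad M=\frac1{1-b}=\frac1{\alpha+\lambda/\delta},\qquad D=\frac{M-1}p .$$
As $\alpha$ increases from 0 to 1, $M$ decreases from $\delta$ to 1. Always $\alpha M\le1$, and $\alpha M=(\delta-M)/(\delta-1)$ when $\delta>1$. The quantity $D$ is the mean delay, in rounds, of the gradient mass that reaches the server.

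## 4 Convergence analysis

**Definition 1 (Centered compressor).** A random map $\mathcal C$ is *centered* with parameter $\delta\ge1$ if, for all $u$,
$$\mathbb E\,\mathcal C(u)=u/\delta,\qquad \mathbb E\|\mathcal C(u)-u\|^2\le(1-1/\delta)\|u\|^2 .$$
It is *exact* if equality always holds.

Given the first condition, the second is equivalent to $\mathbb E\|\delta\mathcal C(u)-u\|^2\le(\delta-1)\|u\|^2$. Thus every unbiased compressor with bounded relative variance becomes centered after scaling.

Rand-$k$, which keeps $k$ random entries, is exact with $\delta=d/k$. The map $O^\top\mathrm{Top}_k(Ou)$, with $O$ a uniformly random orthogonal matrix, is exact with some $\delta\le d/k$. Indeed, its mean is a fixed multiple of $u$ by symmetry, and $\|\mathcal C(u)\|^2=\langle\mathcal C(u),u\rangle$. This use of rotations is known (Vargaftik et al., 2021). Plain Top-$k$ is not centered.

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

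**Assumption 2 (Randomness).** Stochastic gradients are conditionally unbiased with variance at most $\sigma^2$. Clients draw them independently given the past. Each client sample and each compressor call uses fresh independent randomness.

**Assumption 3 (Dissimilarity).** For some $\beta\ge1$ and all $w$, $\frac1K\sum_k\|\nabla f_k(w)\|^2\le\beta^2\|\nabla f(w)\|^2+\nu^2$.

We use the stationarity criterion of Redie et al.:
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le\varepsilon^2. \tag{1}$$
Put $s=\eta_0LT$ and
$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad N=\frac{\sigma^2}{mT\varepsilon^2},\qquad V_0=\frac{\nu^2}{m\varepsilon^2},\qquad V=V_0+\frac{\beta^2}m,$$
$$\tau_\alpha=1+D+\frac{\delta N}M+(1-p+\alpha^2M^2\delta)V+\sqrt{D\delta V}.$$
Let $\tau_\alpha^0$ be the same expression with $V_0$ in place of $V$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. All proofs are in Appendix A.

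**Theorem 4.1 (Upper bound).** *There is a universal $\theta>0$ with the following property. Let Assumptions 1–3 hold and let $\mathcal C$ be centered. Choose stepsizes with*
$$s^2\le\frac{\theta\varepsilon^2}{\beta^2\varepsilon^2+\nu^2+\sigma^2/T},\qquad \Gamma:=\frac{\eta\eta_0TM}{\delta}=\frac{\theta}{L\tau_\alpha}.$$
*Then (1) holds for all $R\ge4\Lambda\tau_\alpha/\theta$.*

**Theorem 4.2 (Lower bound).** *Let $p=1$, $K\ge2$, $\delta\ge2$ and $\Lambda\ge C$. Fix any $\alpha,T,\eta,\eta_0$ with $s\le1/2$.*

*(a) For every exact centered compressor, there is a problem on which (1) forces $R\ge c\Lambda\tau_\alpha^0$.*

*(b) If $T=1$ and $\delta$ is an integer, there is a problem in some dimension $d$ on which SA-PEF with Rand-$(d/\delta)$ has $\mathbb E\|\nabla f(w_r)\|^2>\varepsilon^2$ for every $r<c\Lambda\tau_\alpha^0$.*

*Both problems satisfy Assumptions 1–3 with $\beta=1$.*

Part (b) shows that the lower bound survives if one discards early iterates or returns the last one.

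For a given compressor, let $R_\alpha$ be the least $R$ for which some stepsizes with $s\le1/2$ guarantee (1) on all problems satisfying the assumptions.

**Corollary 4.3 (The gain from partial feedback).** *Let $p=1$, $K\ge2$, $\delta\ge2$, $\Lambda\ge C$ and $\varepsilon\le\nu/\beta$. For every exact centered compressor, $R_\alpha\asymp\Lambda\tau_\alpha$ for all $\alpha$, and*
$$\min_\alpha R_\alpha\asymp\Lambda\Bigl(1+N+\sqrt{\delta N}+\delta\min\{V,\sqrt V\}\Bigr),$$
$$\frac{\min\{R_0,R_1\}}{\min_\alpha R_\alpha}\asymp1+\min\Bigl\{\sqrt{\delta N},\ \sqrt{\frac\delta N},\ \frac NV,\ \frac1V\Bigr\}.$$
*The ratio is always $O(\sqrt\delta)$. If $N=1$ and $V\le\delta^{-1/2}$, then $R_0\asymp R_1\asymp\Lambda\delta$, while $\alpha=\delta^{-1/2}$ gives $R_\alpha\asymp\Lambda\sqrt\delta$.*

One might try to repair an endpoint at the server. Call a rule $w_{r+1}=w_r-\sum_{j\le r}\eta^{(j)}\mathsf c_{r-j}$, with arbitrary fixed real coefficients, a *linear server*. Heavy-ball momentum, Nesterov momentum and extrapolation are examples.

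**Theorem 4.4 (Linear servers).** *Let $p$ be arbitrary, $K\ge2$, $\delta\ge2$, $s\le1/2$ and $\Lambda\ge C\delta/p$. For every exact centered compressor and every linear server, there is a problem satisfying Assumptions 1–3 with $\beta=1$ on which (1) forces*
$$R\ge c\Lambda\Bigl(1+\frac{\delta N}M+\min\Bigl\{\delta MN,\ \Bigl(\frac{\delta MN}{p^2}\Bigr)^{1/3}\Bigr\}\Bigr).$$

**Discussion.** The gain comes from discarding the residual. Theorem 4.1 permits arbitrarily small $s$, where the preview has almost no effect.

The theorem of Redie et al. concerns general contractive compressors. However, its hypotheses imply both $256\alpha^2(1-1/\delta)\le1$ and $2(1-\alpha)^2(1-1/\delta)<1$, which are incompatible for $\delta\ge3$. Their recommended values $\alpha>0.84$ give $M<1.2$. In Corollary 4.3, those values have the same order of complexity as $\alpha=1$.

**Remark 1 (Partial participation).** Choose $\alpha$ so that $M$ is the point of $[1,\delta]$ nearest to $\sqrt{p\delta N}$. Then
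$$\tau_\alpha\lesssim1+N+\min\bigl\{\delta N,\sqrt{\delta N/p}\bigr\}+\delta V. \tag{2}$$
By Theorem 4.4, no choice of $\alpha$ and linear server improves the first three terms, because $\delta N/M+(\delta MN/p^2)^{1/3}\ge\sqrt{\delta N/p}$.

**Comparison with earlier rates.** Take $N=1/p$ and $V\le1/(p\sqrt\delta)$. Then (2) is $O(\sqrt\delta/p)$. With any linear server, $\alpha=0$ needs $\Omega(\delta^{2/3}/p)$ and $\alpha=1$ needs $\Omega(\delta/p)$. The published bounds for memoryless unbiased compression and for SCAFCOM each contain a term of order $\delta/p$ here, although SCAFCOM does not need Assumption 3.

For identical clients and $p=1$, (2) matches Shadowheart SGD while updating the model in every round. At $\alpha=0$, the terms of $\tau_0$ of order $\varepsilon^{-2}$ are $N+(1-p)V_0$, as for uncompressed SGD with $m$ clients. So for centered compressors, the $\sqrt{K/m}$ slowdown in the rate of Li and Li (2023) disappears from the leading term.

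*Practical takeaway.* Suppose the optimum is interior and $\delta V$ does not dominate (2). Eliminating $\varepsilon$ gives
$$M\asymp\bigl(p^2\delta\sigma^2R/(mTL\Delta)\bigr)^{1/3}.$$
Short runs and rare participation therefore favor large $\alpha$. Long or noisy runs favor small $\alpha$.

## 5 Conclusion

For centered compressors, partial feedback trades delay against variance, and under full participation the best trade can save a factor of order $\sqrt\delta$. Our results concern constant parameters and $s\le1/2$. They do not cover plain Top-$k$, so they do not by themselves explain the experiments of Redie et al. We have not shown tightness for each individual $\alpha$ when $p<1$, or of the $\beta^2/m$ term when $\nu<\beta\varepsilon$.

## A Proof of convergence results

For the analysis, every client performs steps 1–3, and unsampled clients discard the result. A hat denotes the average over sampled clients, and a bar the average over all clients. We write $\mathbb E_r$ for expectation given the history before round $r$, and set $\varsigma^2=\sigma^2/T$. All second moments are finite, by smoothness and induction on $r$.

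### A.1 Proof of Theorem 4.1

Let $\gamma=\eta_0T$ and
$$E^k=e^k/\gamma,\quad G^k=g^k/\gamma,\quad U^k=u^k/\gamma=\lambda E^k+G^k,\quad Z^k=\bigl(\delta\mathcal C(u^k)-u^k\bigr)/\gamma. \tag{3}$$
Given $U^k$, the vector $Z^k$ has mean zero and second moment at most $(\delta-1)\|U^k\|^2$. A sampled client stores $U^k-(U^k+Z^k)/\delta$, and $w_{r+1}=w_r-\frac\Gamma M(\hat U_r+\hat Z_r)$.

Split $G_r^k=\nabla f_k(w_r)+B_r^k+\Xi_r^k$. Here $\Xi_r^k$ is the average of the $T$ noise terms, and $B_r^k=\frac1T\sum_{t<T}(\nabla f_k(y_t)-\nabla f_k(w_r))$.

For a sequence $X$, write $[X]=\frac1R\sum_{r<R}\mathbb E\|X_r\|^2$, averaged also over all clients when $X$ has a client index. Put $\mathcal G=[\nabla f(w)]$ and $\mathcal H=\mathcal G+\varepsilon^2$. Lemma 2 gives, with $C$ independent of $\theta$,
$$[B]\le C\theta\mathcal H,\quad \lambda^2[E]\le b[U],\quad \frac{[U]}m\le C(MN+M^2V)\mathcal H,\quad \frac{[G]}m\le C(N+V)\mathcal H. \tag{4}$$

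**Virtual iterate.** Let $S_r=\frac\lambda m\sum_{k=1}^KE_r^k$ and $x_r=w_r-\Gamma S_r$. Then
$$S_{r+1}-S_r=\hat G_r-\frac{\hat U_r}M-\frac\lambda\delta\hat Z_r=b\hat G_r-\frac\lambda M\hat E_r-\frac\lambda\delta\hat Z_r. \tag{5}$$
Since $1/M-\lambda/\delta=\alpha$, the first form yields
$$x_{r+1}=x_r-\Gamma(\hat G_r+\alpha\hat Z_r). \tag{6}$$

**Bounding the step.** The conditional mean of $\hat G_r+\alpha\hat Z_r$ is $G_r^\circ=\nabla f(w_r)+\mathbb E_r\bar B_r$, and $[G^\circ]\le C\mathcal H$. Lemma 1, (4) and $\alpha M\le1$ give
$$[\hat G+\alpha\hat Z]\le C\bigl(1+N+(1-p)V+\alpha^2\delta(MN+M^2V)\bigr)\mathcal H\le C\tau_\alpha\mathcal H .$$

**Bounding the gap.** The second form of (5) gives
$$S_{r+1}=(1-p/M)S_r+bG_r^\circ+W_r,\qquad \mathbb E_rW_r=0 .$$
Use Lemma 1, (4), $M\le\delta$ and $\lambda^2(\delta-1)/\delta^2\le b/\delta$ to get
$$[W]\le\frac{Cb}m\Bigl([G]+\frac{[U]}{M^2}+\frac{[U]}\delta\Bigr)\le Cb(N+\delta V)\mathcal H .$$
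Unroll the recursion from $S_0=0$. Apply Young's convolution inequality to the terms $G^\circ_r$ and orthogonality to the terms $W_r$. As $bM/p=D$,
$$[S]\le2D^2[G^\circ]+\frac{2M}p[W]\le C(D^2+DN+D\delta V)\mathcal H\le C\tau_\alpha^2\mathcal H .$$

**Telescoping.** Since $\|\nabla f(x_r)-\nabla f(w_r)\|\le L\Gamma\|S_r\|$,
$$\langle\nabla f(x_r),G_r^\circ\rangle\ge\tfrac12\|\nabla f(w_r)\|^2-\tfrac32\bigl(L^2\Gamma^2\|S_r\|^2+\|\mathbb E_r\bar B_r\|^2\bigr).$$
Apply the descent lemma to (6) and sum over rounds. With $x_0=w_0$ and $L\Gamma\tau_\alpha=\theta$,
$$\frac{\mathcal G}2\le\frac\Delta{\Gamma R}+\frac32\bigl(L^2\Gamma^2[S]+[B]\bigr)+\frac{L\Gamma}2[\hat G+\alpha\hat Z]\le\frac{\varepsilon^2}4+C\theta(\mathcal G+\varepsilon^2).$$
Choosing $\theta$ with $C\theta\le1/8$ gives $\mathcal G\le\varepsilon^2$. ∎

### A.2 Proofs of Theorems 4.2 and 4.4

**The quadratic problem.** Let $f_k(w)=\frac L2\|w\|^2+\langle o_k,w\rangle$, with $\bar o=0$ and $\frac1K\sum_k\|o_k\|^2=\nu^2$. Use independent Gaussian gradient noise of total variance $\sigma^2$. Write $v_r=\nabla f(w_r)=Lw_r$, and start with $\|v_0\|^2=L\Delta$. The initial gap is then $\Delta/2$.

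Set $h=1-(1-\eta_0L)^T\in(0,1/2]$, $\lambda'=\lambda-\alpha h$ and $b'=\lambda'(1-1/\delta)$. Then
$$-\tfrac12\le\lambda'\le\lambda,\qquad \tfrac1M\le1-b'\le\tfrac3{2M}. \tag{7}$$
For this problem, define $E^k,U^k,Z^k$ by dividing by $h/L$ instead of $\gamma$ in (3). Solving the local recursion gives
$$U_r^k=\lambda'E_r^k+v_r+o_k+\Xi_r^k .$$
Now $\Xi_r^k$ is a convex combination of $T$ noise terms, so its variance is at least $\varsigma^2$.

Let $Y_r=\hat U_r+\hat Z_r$, which is a fixed multiple of $\mathsf c_r$, and let $\pi=1-p(1-\lambda')$. Then
$$\begin{aligned}Y_r&=\lambda'\bar E_r+(v_r+\hat\Xi_r)+\hat Z_r+\zeta_r,\\ \bar E_{r+1}&=\pi\bar E_r+p(v_r+\hat\Xi_r)-pY_r/\delta+\zeta_r'.\end{aligned} \tag{8}$$
The terms $\zeta_r,\zeta_r'$ are linear combinations of $\hat E_r-\bar E_r$ and $\hat o$. In each round, reveal the client sample, then the gradient noise, then the compression. This makes $(\zeta_r,\zeta_r')$, $\hat\Xi_r$ and $\hat Z_r$ successive martingale differences, so they are orthogonal.

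Together with any linear server, (8) is a linear time-invariant system with scalar coefficients. Hence there are numbers $\varphi_i,q_i$ such that
$$v_r=a_rv_0+\sum_{i<r}\bigl(\varphi_i\hat\Xi_{r-1-i}+q_i\hat Z_{r-1-i}\bigr)+(\text{terms in }\zeta,\zeta'),\qquad a_r=1+\sum_{i<r}\varphi_i. \tag{9}$$
The formula for $a_r$ holds because $v_0$ and $\hat\Xi_r$ drive $v_r-v_0$ only through their sum.

By (8), a unit impulse in $\hat\Xi$ affects $Y$ exactly as the sequence $(1,p\lambda',p\lambda'\pi,p\lambda'\pi^2,\dots)$ in $\hat Z$ does. So $\varphi$ is the convolution of $q$ with this sequence. Its first $n$ partial sums lie in $[0,\min\{1+pn,1/\alpha\}]$. For $\lambda'\ge0$ this follows from the geometric series, and for $\lambda'<0$ the sums lie in $[1/2,1]$.

**A fast response amplifies noise.** Let $n$ be the first index with $|a_n-1|>1/12$. If $n<\infty$, Cauchy–Schwarz gives
$$\sum_{i<n}\varphi_i^2\ge\frac1{144n},\qquad\sum_{i<n}q_i^2\ge\frac{\max\{\alpha^2,(1+pn)^{-2}\}}{144n}. \tag{10}$$
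By (9) and Lemma 3, for $n'\ge n$ and $r\ge n'+M/p$,
$$\mathbb E\|v_r\|^2\ge c\varepsilon^2\Bigl(\frac Nn+\delta(MN+M^2V_0)\sum_{i<n'}q_i^2\Bigr). \tag{11}$$
From $1/M\le\alpha+1/\delta$ and $M\le\delta$ we get $\delta/M\le2(1+\alpha^2\delta M)$. So if $\mathbb E\|v_r\|^2\le2\varepsilon^2$ for even one such $r$, then
$$n\gtrsim\frac{\delta N}M+\alpha^2M^2\delta V_0,\qquad n(1+pn)^2\gtrsim\delta MN. \tag{12}$$

**Proof of Theorem 4.4.** For $r<n$, we have $\mathbb E\|v_r\|^2\ge a_r^2L\Delta\ge L\Delta/2$. Thus (1) forces $n<\infty$ and $R\ge\Lambda n/2$. Since $\Lambda\ge C\delta/p$, at least half the rounds satisfy $r\ge n+M/p$. One of them has $\mathbb E\|v_r\|^2\le2\varepsilon^2$, so (12) holds. Treating the cases $pn\le1$ and $pn>1$ separately gives the claim. ∎

**Proof of Theorem 4.2(a).** Now $p=1$ and the server is that of SA-PEF. Put
$$\kappa=\eta h/\delta,\qquad J=M+\frac1{\kappa M},\qquad n'=\max\{n,\lceil M\rceil\}.$$
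Lemma 4 gives $n'\le2J$ and $\sum_{i<n'}q_i^2\ge c/(MJ^2)$. If $\mathbb E\|v_r\|^2\le2\varepsilon^2$ for some $r\ge3J$, then (11) yields $J^2\gtrsim\delta MV_0$. Combining this with (12) and $J\ge M$ shows that
$$\mathbb E\|v_r\|^2\le2\varepsilon^2\text{ for some }r\ge3J\quad\Longrightarrow\quad J\ge c\tau_\alpha^0. \tag{13}$$
Lemma 4 also gives $\sum_{r<R}a_r^2\ge c\min\{R,J\}$. Since $\Lambda\ge C$, (1) forces $R\ge c\Lambda J\ge8J$. So (13) applies, and $R\ge c\Lambda\tau_\alpha^0$. ∎

**Proof of Theorem 4.2(b).** Place the quadratic problem, with all the noise, on one coordinate. Rand-$k$ acts on that coordinate as an exact centered compressor, so (13) still holds. If $\kappa\ge4$, Lemma 4 gives $\mathbb E\|v_r\|^2\ge L\Delta$ for all $r$, and we are done.

Otherwise, take $F$ from Lemma 5 with $R=\lfloor c\Lambda J\rfloor$, so that $F(0)-\inf F\le\Delta/2$. Add three blocks of $d'$ coordinates, started at zero. Let $P$ map a vector to its three block sums divided by $\sqrt{d'}$, and add $F(Pw)$ to every $f_k$. Pad the dimension to a multiple of $\delta$. The rows of $P$ are orthonormal, so Assumptions 1–3 hold.

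For Rand-$k$, we have $\mathbb E\|P(\mathcal C(u)-u/\delta)\|^2\le\|u'\|^2/d'$, where $u'$ is the part of $u$ in the three blocks. By smoothness, these parts are bounded for $r\le R$, uniformly in $d'$. By induction on $r$, the vectors $Pw_r$ and $Pe_r^k$ therefore converge in mean square, as $d'\to\infty$, to the iterates obtained with the compressor $u\mapsto u/\delta$. Those iterates satisfy $e_r=-(\delta-1)(w_r-w_{r-1})/\eta$, and hence they follow recursion (14) below.

For large $d'$, Lemma 5 now gives $\mathbb E\|\nabla f(w_r)\|^2>\varepsilon^2$ for all $r\le R$. So any $r$ with $\mathbb E\|\nabla f(w_r)\|^2\le\varepsilon^2$ satisfies $r\ge c\Lambda J\ge3J$. Then (13) gives $r\ge c\Lambda\tau_\alpha^0$. ∎

### A.3 Proof of Corollary 4.3

Here $V\le2V_0$, so Theorems 4.1 and 4.2(a) give $R_\alpha\asymp\Lambda\tau_\alpha$.

For every $\alpha$, we have $\tau_\alpha\ge M+\delta N/M\ge\max\{1,N,\sqrt{\delta N}\}$. If $M\le(\delta+1)/2$, then $\alpha M\ge1/2$ and $\tau_\alpha\ge\delta V/4$. Otherwise $D\ge\delta/4$ and $\tau_\alpha\ge\delta\sqrt V/2$.

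These bounds are attained up to constants by $\alpha=0$ when $V\ge1$ or $N\ge\delta$, and by $M=\max\{1,\sqrt{\delta N}\}$ otherwise.

Finally, $\tau_0\asymp\delta+N+\delta\sqrt V$ and $\tau_1=1+\delta N+\delta V$. If $V\ge1$, the first is optimal. If $V<1$, the smaller of the two is of order $1+\delta N+\delta V$ for $N\le1$, and of order $\delta+N$ for $N>1$. Dividing by the optimum gives the stated ratio. ∎

### A.4 Lemmas

**Lemma 1 (Sampling).** *If $X^1,\dots,X^K$ are independent of each other and of the client sample, then*
$$\mathbb E\|\hat X-\mathbb E\bar X\|^2\le\frac1{mK}\sum_k\Bigl(\mathbb E\|X^k-\mathbb EX^k\|^2+2(1-p)\|\mathbb EX^k\|^2\Bigr).$$

*Proof.* Condition on the sample. The expected conditional variance is the first term. The conditional mean is an average sampled without replacement. Its finite-population factor is $(K-m)/(K-1)\le2(1-p)$ for $K\ge2$, and it is deterministic for $K=1$. ∎

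**Lemma 2 (Drift and residual).** *In the setting of Theorem 4.1 with $\theta\le1/400$, the bounds (4) hold.*

*Proof.* Let $\rho=\max_{t<T}(\mathbb E_r\|y_t-w_r\|^2)^{1/2}$ for client $k$. Minkowski's inequality gives
$$\rho\le\gamma\bigl(\alpha\|E_r^k\|+\|\nabla f_k(w_r)\|+\varsigma+L\rho\bigr).$$
Write $H_0=\beta^2\mathcal G+\nu^2$. Since $s\le1/20$ and $\mathbb E_r\|B_r^k\|^2\le L^2\rho^2$,
$$[B]\le12s^2(\alpha^2[E]+H_0+\varsigma^2).$$
Next,
$$\mathbb E\|E_{r+1}^k\|^2\le(1-p)\mathbb E\|E_r^k\|^2+p(1-1/\delta)\mathbb E\|U_r^k\|^2 .$$
Summing from $E_0^k=0$ gives $[E]\le(1-1/\delta)[U]$, and so $\lambda^2[E]\le b[U]$.

The noise $\Xi_r^k$ is orthogonal to $E_r^k$. Young's inequality therefore gives
$$[U]\le\bigl(1+\tfrac1{2M}\bigr)(b[U]+\varsigma^2)+2(1+2M)(H_0+[B]),$$
whence $[U]\le3M\varsigma^2+12M^2(H_0+[B])$. Substitute this into the bound on $[B]$, using $\alpha M\le1$ and $144s^2<1/2$. We obtain $[B]\le Cs^2(H_0+\varsigma^2)\le C\theta\mathcal H$. The remaining bounds follow from $H_0\le mV\mathcal H$, $\varsigma^2\le mN\mathcal H$ and $mV\ge1$. ∎

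**Lemma 3 (Compression noise).** *On the quadratic problem, $\mathbb E\|\hat Z_j\|^2\ge c\varepsilon^2\delta(MN+M^2V_0)$ for $j\ge M/p$.*

*Proof.* Exactness gives $\mathbb E\|\hat Z_j\|^2=\frac{\delta-1}{mK}\sum_k\mathbb E\|U_j^k\|^2$.

Let $\tilde E^k=E^k-\bar E$ and $\chi=1-p(1-b')$. Then
$$\mathbb E_r\tilde E_{r+1}^k=\chi\tilde E_r^k+p(1-1/\delta)o_k .$$
Gradient noise contributes an orthogonal innovation to $\tilde E_{r+1}^k$. Its variance, averaged over $k$, is at least $p(1-1/\delta)^2(1-1/K)\varsigma^2$. Subtracting a client average can only reduce a mean square, so
$$\begin{aligned}\frac1K\sum_k\mathbb E\|U_j^k\|^2&\ge\varsigma^2+\frac1K\sum_k\mathbb E\|\lambda'\tilde E_j^k+o_k\|^2\\&\ge\varsigma^2\Bigl(1+\frac{pb'^2}2\sum_{i<j}\chi^{2i}\Bigr)+\nu^2\Bigl(1+pb'\sum_{i<j}\chi^i\Bigr)^2.\end{aligned}$$
Both parentheses are at least $1/2$, which suffices when $M\le4$. If $M>4$, then (7) gives $b'\ge5/8$ and $1-\chi\asymp p/M$. Both parentheses are then at least $cM$ for $j\ge M/p$. ∎

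**Lemma 4 (Mean response of SA-PEF).** *In the setting of Theorem 4.2, on the quadratic problem,*
$$n'\le2J,\qquad\sum_{i<n'}q_i^2\ge\frac c{MJ^2},\qquad\sum_{r<R}a_r^2\ge c\min\{R,J\}.$$
*If $\kappa\ge4$, then $|a_r|\ge1$ for all $r$.*

*Proof.* Take expectations in (8) and use $v_{r+1}=v_r-\kappa Y_r$. This gives $\varphi_r=b'\varphi_{r-1}-\kappa a_r$ with $\varphi_{-1}=0$. Equivalently,
$$a_{r+1}=(1+b'-\kappa)a_r-b'a_{r-1},\qquad a_{-1}=a_0=1 .$$
If $\kappa\ge4$, then $|a_{r+1}|\ge2|a_r|-|a_{r-1}|$, which proves the last claim.

*Exit time.* By (7), $\sum_j|b'|^j\le2M$, and $\sum_{j\le r}b'^j\ge M/3$ when $r+1\ge M$. We have $\varphi_r=-\kappa\sum_{j\le r}b'^ja_{r-j}$. So for $r<n$, we get $|\varphi_r|\le3\kappa M$, and also $\varphi_r\le-\kappa M/6$ if $r+1\ge M$. Hence
$$\frac1{36\kappa M}\le n\le\lceil M\rceil+\frac1{\kappa M}\le2J .$$

*Noise gain.* If $n\le\lceil M\rceil$, then (10) gives $\sum_{i<n'}q_i^2\ge c/M^3\ge c/(MJ^2)$. Otherwise take $r=\lceil M\rceil-1$. Since $\varphi_r=\sum_{i\le r}\lambda'^{\,r-i}q_i$, we have $1/(6J)\le|\varphi_r|\le\sum_{i\le r}|q_i|$. Cauchy–Schwarz gives the claim.

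*Energy.* The lower bound on $n$ gives $\sum_{r<R}a_r^2\ge c\min\{R,1/(\kappa M)\}$. It remains to prove the bound $c\min\{R,M\}$, which is trivial for $M\le4$.

For $M>4$, put $A_r=b'^{-r/2}a_r$. Then $A_{r+1}+A_{r-1}=2xA_r$ for a real constant $x$, and $0<A_{-1}\le A_0=1$. If $|x|\ge1$, then $|A_r|$ is nondecreasing. If $x=\cos\vartheta$, then $A_{2r}+1=2\cos(r\vartheta)A_r$. In both cases $A_r^2+A_{2r}^2\ge1/5$. Sum over $0\le2r<\min\{R,M\}$ and use $b'^M\ge c$. ∎

**Lemma 5 (Slow descent along a helix).** *Let $T=1$, $s\le1/2$, $\kappa<4$ and $\ell=\alpha(\delta-1)/\eta$. For every $R$ there is an $L$-smooth $F:\mathbb R^3\to\mathbb R$ with $F(0)-\inf F\le C\varepsilon^2(1+R/J)/L$ such that the recursion*
$$z_r=bz_{r-1}-\frac\kappa L\nabla F(w_r+\ell z_{r-1}),\qquad w_{r+1}=w_r+z_r,\qquad w_0=z_{-1}=0 \tag{14}$$
*has $\|\nabla F(w_r)\|\ge2\varepsilon$ for all $r\le R$.*

*Proof.* Fix a small universal $\omega_0>0$. By rescaling $F$ and its argument, we may take $L=4/\omega_0^2$. It then suffices to obtain gradient norms at least $c$ with a gap of at most $C(1+R/J)$. Put $\omega=\sqrt{\kappa/L}<\omega_0$. Since $\ell\kappa\le\alpha s$, we have $\ell\omega^2\le1/M$.

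*Case 1: $\omega M\le1/\omega_0$.* Let $F$ depend only on the first coordinate, have slope $-1$ up to $\omega^2MR+1$, and then flatten with curvature 1. Each step has length at most $\omega^2M$, so all iterates and query points stay on the slope. As $\omega^2M\le C/J$, the gap is as required.

*Case 2: $\omega M>1/\omega_0$.* Here $J\le2M$. The constants in this case do not depend on $\omega_0$. Define
$$\psi(t)=\tanh(t)\,\bigl(1,\ \cos\sqrt{1+t^2},\ \sin\sqrt{1+t^2}\bigr).$$
This curve is odd and has bounded derivatives, so $\|\psi''(t)\|\le C\min\{t,1\}$ for $t\ge0$. Moreover,
$$\|\psi'(t)\|^2=2\operatorname{sech}^4t+\frac{t^2\tanh^2t}{1+t^2}\ge c .$$

*The trajectory.* With $t_r=\omega r$, prescribe the gradients
$$g_r=-\frac{\psi(t_{r+1})-\psi(t_r)}\omega-\frac{\min\{t_r,1\}\,\psi(t_r)}{\omega M}.$$
Let $z_r=bz_{r-1}-\omega^2g_r$, $w_{r+1}=w_r+z_r$ and $y_r=w_r+\ell z_{r-1}$. Put $\mu_r=\omega\min\{t_{r+1},1\}$. Then
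$$g_r=-\psi'(t_r)+O(\omega_0),\qquad\|g_{r+1}-g_r\|\le C\mu_r .$$
The error $\iota_r=z_r-\omega\psi(t_{r+1})$ obeys $\iota_r=b\iota_{r-1}-\frac\omega M(1-t_r)_+\psi(t_r)$, so $\|\iota_r\|\le C\omega_0\mu_r$. Thus $\|z_r\|\le C\mu_r$, and the first coordinate of $z_r$ is at least $c\mu_r$.

We have $y_{r+1}-y_r=z_r+\ell(z_r-z_{r-1})$, where $z_r-z_{r-1}=\omega^2(\psi'(t_r)+O(\omega_0))$. If $t_r\le1$, this last vector has a positive first coordinate comparable to its norm. If $t_r>1$, then $\ell\|z_r-z_{r-1}\|\le C/M\le C\omega_0\mu_r$. In both cases,
$$\|y_{r+1}-y_r\|+\|g_{r+1}-g_r\|\le C\,(y_{r+1}-y_r)_1. \tag{15}$$

*The values.* Set $F_0=0$ and $F_{r+1}=F_r+\frac12\langle g_r+g_{r+1},y_{r+1}-y_r\rangle$. The terms containing $\ell$ contribute $O(r/M)$ to $F_r$. The remaining terms sum to $\frac12\sum_{j<r}\langle g_j,z_j+z_{j-1}\rangle+O(1)$, and
$$\langle g_j,z_j+z_{j-1}\rangle=-\omega^{-2}\bigl(\|z_j\|^2-\|z_{j-1}\|^2\bigr)+O(1/M).$$
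Telescoping gives $|F_r|\le C(1+r/M)$.

*The extension.* Let $P_r(x)=F_r+\langle g_r,x-y_r\rangle$ for $r\le R$. By (15), between indices $i$ and $j$ both the length of the path and the total variation of $g$ are at most $C\|y_i-y_j\|$. Therefore $\|g_i-g_j\|\le C\|y_i-y_j\|$ and $|P_i(y_j)-F_j|\le C\|y_i-y_j\|^2$. So there is a universal $H$ such that, for all $i,j,x$,
$$P_i(x)-\tfrac H2\|x-y_i\|^2\le P_j(x)+\tfrac H2\|x-y_j\|^2. \tag{16}$$
Let $F^+(x)$ be the minimum over $j$ of the right side, and define
$$F=\operatorname{conv}\bigl(F^++\tfrac H2\|\cdot\|^2\bigr)-\tfrac H2\|\cdot\|^2 .$$
The function inside the convex envelope has symmetric second differences at most $2H\|z\|^2$ for every increment $z$. The envelope inherits this bound, as one sees by translating convex combinations. The second differences of $F$ thus lie between $-H\|z\|^2$ and $H\|z\|^2$. Hence $F$ is $H$-smooth, and $H\le L$ for small $\omega_0$.

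Each left side of (16) lies below $F^+$ and becomes convex on adding $\frac H2\|\cdot\|^2$. The same is true of the constant $\inf F^+$. All these functions therefore lie below $F$, while $F\le F^+$. It follows that $F(y_r)=F_r$, $\nabla F(y_r)=g_r$ and $\inf F\ge-C(1+R/M)$.

Recursion (14) thus follows the prescribed trajectory. Finally, $\|w_r-y_r\|\le C\ell\omega\le C\omega_0$, so $\|\nabla F(w_r)\|\ge c-C\omega_0\ge c/2$ for small $\omega_0$. ∎
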